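# A Short Derivation of the Variational Bayes Error for Conjugate Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) trades accuracy for speed, and the loss of accuracy can rarely be computed. Hajargasht (2019) computed it for the Gaussian multi-equation regression with a proper natural conjugate prior, when the coefficients are factorized from the precision matrix. We give a simpler proof. One identity, obtained by evaluating a density ratio at a single value of the precision matrix, gives the VB posterior and its KL divergence together. It also shows that this posterior is the unique global minimizer among all product densities. The errors in means, modes, variances and one-step predictive densities follow from standard Wishart formulas. We correct three printed formulas and add two-sided bounds for the divergence.

## 1 Introduction

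Variational Bayes approximates a posterior by the closest member of a tractable family (Bishop, 2006; Blei et al., 2017). It has become a practical tool for large vector autoregressions (VARs), where simulation is expensive (e.g. Gefang et al., 2019; Chan and Yu, 2020). For the natural conjugate VAR, Hajargasht (2019) found the finite sample error of mean-field VB (MFVB) in closed form. The posterior means of the coefficients and of the precision matrix are exact, their variances are too small by explicit factors, and the KL divergence depends only on the dimensions and the degrees of freedom.

That derivation, like the textbook treatment of the scalar case (Bishop, 2006, Section 10.1.3), starts from the coordinate ascent equations. It takes expectations of matrix quadratic forms and solves a matrix fixed point equation. The divergence then requires a separate evaluation of the variational lower bound, and the exact mode is found by matrix differentiation.

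Here all of these steps are avoided. We compare the posterior with a product density that contains the same power of the determinant of the precision matrix. The log ratio of the two is affine in the precision matrix, so under any product density we may replace that matrix by its mean. The normal factors then cancel, and nothing is left to integrate. The resulting identity proves existence, uniqueness and global optimality, and gives the value of the divergence. The exact posterior and the standard facts in Appendix D are our only other inputs, and none of them concerns the variational problem.

The ingredients have a history. Splitting a KL divergence at a moment-matched density is the Pythagorean argument of Csiszár (1975); see Dymetman (2026) for a recent account. The linearity of conjugate log densities is used by Hensman et al. (2012) to collapse variational bounds and by Khan (2023) to shorten the derivation of updates. Reading off a constant from a density ratio at one point recalls Besag (1989). The closest decompositions we know are those of Han and Yang (2019, proof of Lemma 5), for Gaussian targets, and Bhattacharya et al. (2023, Lemma 1), for general two-block targets. The latter is centred at a minimizer and leaves an interaction term to be bounded. Our reference density moves with the density being tested, and no such term appears. We have not seen this argument applied to the normal-Wishart posterior.

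Section 2 fixes the terminology. Section 3 states the identity and the MFVB posterior, Section 4 gives the approximation errors, and Section 5 concludes. The proofs are in the appendices, the main one in Appendix A.

## 2 An Overview of MFVB

Let $f$ be the posterior density of $\theta=(\theta_1,\theta_2)$. The MFVB posterior minimizes
$$KL(q\|f)=E_q\ln(q/f)$$
over all product densities $q=q_1(\theta_1)q_2(\theta_2)$, with no parametric restriction on the factors. We identify densities that agree almost everywhere. The divergence is nonnegative and is zero only when its two arguments coincide. If $ML$ is the marginal likelihood, the variational lower bound is
$$\ln\underline{ML}=\ln ML-KL(q\|f).\tag{2.1}$$

Coordinate ascent optimizes one factor at a time. The product densities do not form a convex set, so in general a fixed point need not be a global minimizer. We use instead the elementary relation
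$$KL(q\|f)=KL(q\|r)+E_q\ln(r/f),\tag{2.2}$$
which holds for every positive density $r$ such that $\ln(r/f)$ is $q$-integrable.

## 3 MFVB for Conjugate Vector Autoregressions

A VAR with $M$ variables and $d$ lags has regressors $x_t=(1,y_{t-1}',\dots,y_{t-d}')$ and $p=Md+1$ coefficients per equation. Conditioning on the initial values and stacking $T$ observations gives
$$Y=X\Gamma+E,\tag{3.1}$$
where $\Gamma$ is $p\times M$ and the rows of $E$ are independent $\mathcal N(0,\Omega^{-1})$. The lag structure plays no role below: $X$ may be any $T\times p$ matrix, with $T,p,M\ge1$.

***Normal-Wishart Conjugate Prior***: With the notation of Appendix D, let
$$\Gamma\mid\Omega\sim\mathcal{MN}(\underline\Gamma,\Omega^{-1},\underline V),\qquad \Omega\sim\mathcal W(\underline S^{-1},\underline\nu),\tag{3.2}$$
where $\underline V$ and $\underline S$ are positive definite and $\underline\nu>M-1$. Put
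$$\bar V=(\underline V^{-1}+X'X)^{-1},\qquad \bar\Gamma=\bar V(\underline V^{-1}\underline\Gamma+X'Y),\qquad \nu=T+\underline\nu,$$
$$\bar S=\underline S+(Y-X\bar\Gamma)'(Y-X\bar\Gamma)+(\bar\Gamma-\underline\Gamma)'\underline V^{-1}(\bar\Gamma-\underline\Gamma).$$
Note that $\nu>M$. The standard conjugate analysis (e.g. Karlsson, 2013) shows that the exact posterior is (3.2) with $(\bar\Gamma,\bar V,\bar S,\nu)$ in place of $(\underline\Gamma,\underline V,\underline S,\underline\nu)$, and that
$$\ln ML=-\frac{MT}{2}\ln\pi+\frac M2\ln\frac{|\bar V|}{|\underline V|}-\frac\nu2\ln|\bar S|+\frac{\underline\nu}{2}\ln|\underline S|+\ln\frac{\Gamma_M(\nu/2)}{\Gamma_M(\underline\nu/2)}.\tag{3.3}$$

It helps to index the normal density by its precision and the Wishart density by its mean. For positive definite $A$ and $s>M-1$, the densities of $\mathcal{MN}(\bar\Gamma,A^{-1},\bar V)$ and $\mathcal W(A/s,s)$ are
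$$\begin{aligned}
n(\Gamma\mid A)&=(2\pi)^{-Mp/2}|\bar V|^{-M/2}\,|A|^{p/2}\exp\{-\tfrac12\operatorname{tr}[AQ(\Gamma)]\},\\
w_s(\Omega\mid A)&=|\Omega|^{-(M+1)/2}\exp\{h(s)-\tfrac s2D(\Omega,A)\},
\end{aligned}\tag{3.4}$$
where $Q(\Gamma)=(\Gamma-\bar\Gamma)'\bar V^{-1}(\Gamma-\bar\Gamma)$ and
$$h(s)=\frac{Ms}{2}\ln\frac{s}{2e}-\ln\Gamma_M\Big(\frac s2\Big),\qquad D(\Omega,A)=\operatorname{tr}(A^{-1}\Omega)-\ln|A^{-1}\Omega|-M.$$
The function $D$ is Stein's loss (James and Stein, 1961). It is the sum of $\lambda-\ln\lambda-1$ over the eigenvalues $\lambda$ of $A^{-1}\Omega$, so it is nonnegative and vanishes only at $\Omega=A$.

Write $\bar\Omega=\nu\bar S^{-1}$ and $\nu_q=\nu+p$. The exact posterior $f$ and our reference densities $q_A$ are
$$f(\Gamma,\Omega)=n(\Gamma\mid\Omega)\,w_\nu(\Omega\mid\bar\Omega),\qquad q_A(\Gamma,\Omega)=n(\Gamma\mid A)\,w_{\nu_q}(\Omega\mid A).\tag{3.5}$$

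**Theorem.** *In the model (3.1)–(3.2), let $K=h(\nu_q)-h(\nu)$ and let $q=q_1(\Gamma)q_2(\Omega)$ be any product density. If $A=E_q\Omega$ and $E_qQ(\Gamma)$ are finite, then*
$$KL(q\|f)=K+KL(q\|q_A)+\frac\nu2D(A,\bar\Omega).\tag{3.6}$$
*Otherwise $KL(q\|f)=\infty$. Hence the minimum divergence is $K$, and the unique minimizer is $q^*=q_{\bar\Omega}$, that is,*
$$q^*(\Gamma)=\mathcal{MN}(\bar\Gamma,\bar S/\nu,\bar V),\qquad q^*(\Omega)=\mathcal W(\bar S_q^{-1},\nu_q),\qquad \bar S_q=\frac{\nu_q}{\nu}\bar S.\tag{3.7}$$

Appendix A gives the proof. It also deduces from (3.6) that $q^*$ is the only fixed point of coordinate ascent with finite divergence.

Table 1 lists the features of the two posteriors, which are derived in Appendix B. There $\gamma=\operatorname{vec}\Gamma$, $\mu=(x_{T+1}\bar\Gamma)'$ and $\ell=x_{T+1}\bar Vx_{T+1}'$. The vector $e_s$ is multivariate $t$ with $s-M+1$ degrees of freedom, location zero and scale matrix $s\bar\Omega^{-1}/(s-M+1)$. The vector $z\sim\mathcal N(0,\bar S/\nu)$ is independent of $e_{\nu_q}$.

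**Table 1: The exact and MFVB posteriors under the conjugate prior**

| | Exact posterior $f$ | MFVB posterior $q^*$ |
|---|---|---|
| Marginal of $\Gamma$ | matrix $t$, density $\propto\lvert\bar S+Q(\Gamma)\rvert^{-\nu_q/2}$ | $\mathcal{MN}(\bar\Gamma,\bar S/\nu,\bar V)$ |
| Marginal of $\Omega$ | $\mathcal W(\bar S^{-1},\nu)$ | $\mathcal W(\bar S_q^{-1},\nu_q)$ |
| Mean | $(\bar\Gamma,\ \bar\Omega)$ | $(\bar\Gamma,\ \bar\Omega)$ |
| Joint mode | $(\bar\Gamma,\ (\nu_q-M-1)\bar S^{-1})$ | $(\bar\Gamma,\ \frac{\nu}{\nu_q}(\nu_q-M-1)\bar S^{-1})$ |
| Variance of $\gamma$ | $\bar S\otimes\bar V/(\nu-M-1)$ | $\bar S\otimes\bar V/\nu$ |
| Variance of $\Omega_{ij}$ | $(\bar\Omega_{ij}^2+\bar\Omega_{ii}\bar\Omega_{jj})/\nu$ | $(\bar\Omega_{ij}^2+\bar\Omega_{ii}\bar\Omega_{jj})/\nu_q$ |
| Log marginal likelihood and its lower bound | $\ln ML$ in (3.3) | $\ln ML-K$ |
| Law of $y_{T+1}$ | $\mu+\sqrt{1+\ell}\,e_\nu$ | $\mu+\sqrt\ell\,z+e_{\nu_q}$ |
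| Mean of $y_{T+1}$ | $\mu$ | $\mu$ |
| Variance of $y_{T+1}$ | $\dfrac{(1+\ell)\bar S}{\nu-M-1}$ | $\Big(\ell+\dfrac{\nu_q}{\nu_q-M-1}\Big)\dfrac{\bar S}{\nu}$ |

*The exact variances of $\gamma$ and $y_{T+1}$ exist when $\nu>M+1$, which is automatic for $T\ge2$. This condition is assumed wherever they appear.*

## 4 MFVB Approximation Error

By Table 1, MFVB reproduces the posterior means of $\Gamma$ and $\Omega$, the mode of $\Gamma$ and the predictive mean. Dividing the entries of the table gives
$$\frac{\operatorname{Var}_{q^*}(\gamma_i)}{\operatorname{Var}_f(\gamma_i)}=1-\frac{M+1}{\nu},\qquad \frac{\operatorname{Var}_{q^*}(\Omega_{ij})}{\operatorname{Var}_f(\Omega_{ij})}=\frac{\nu}{\nu+p}.\tag{4.1}$$
The $\Omega$ component of the joint mode is also multiplied by $\nu/(\nu+p)$. The predictive variance is multiplied by the scalar $\rho$ given by
$$1-\rho=\frac{M+1}{\nu}\cdot\frac{\ell+p/(\nu_q-M-1)}{\ell+1}.\tag{4.2}$$
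Since $p<\nu_q-M-1$, we have $1-(M+1)/\nu<\rho<1$ for every $p$ and $\ell$. Thus the predictive variance is accurate whenever $M/\nu$ is small, however many regressors there are.

Writing out $K=h(\nu_q)-h(\nu)$ gives the divergence:
$$K=-\frac{Mp}{2}(\ln2+1)+\frac M2\ln\frac{\nu_q^{\nu_q}}{\nu^\nu}-\ln\frac{\Gamma_M(\nu_q/2)}{\Gamma_M(\nu/2)}.\tag{4.3}$$
It depends only on $M$, $p$ and $\nu=T+\underline\nu$. Appendix C shows that, with the other two held fixed, $K$ is strictly increasing in $p$, strictly increasing in $M$ and strictly decreasing in $\nu$. It also proves the bounds
$$\frac{M(M+1)}{4}\ln\Big(1+\frac p\nu\Big)<K<\frac{M(M+1)}{4}\ln\Big(1+\frac{p}{\nu-M}\Big),\tag{4.4}$$
and the following form of the Stirling approximation in Hajargasht (2019):
$$0<K-\frac12\sum_{j=1}^M\ln\frac{(\nu-j+1)^{\nu-j}\,\nu_q^{\nu_q}}{(\nu_q-j+1)^{\nu_q-j}\,\nu^\nu}<\frac{Mp}{6(\nu-M+1)(\nu_q-M+1)}.\tag{4.5}$$

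The limits are now immediate. If $T\to\infty$ or $\underline\nu\to\infty$ with $M$ and $p$ fixed, all the ratios above tend to one, $K\to0$, and the relative error of the Stirling approximation tends to zero. If $p\to\infty$ with $M$ and $\nu$ fixed, the variance ratio for $\Omega_{ij}$ tends to zero and $K\to\infty$.

Table 2 evaluates these expressions for the designs in Hajargasht (2019). The divergences reported there for $M=3$ and $M=7$, namely 0.189 and 1.874, lie within our bounds.

**Table 2: Errors for $T=196$, four lags and $\underline\nu=M+2$**

| $M$ | Variance ratio for $\gamma$ | Variance and mode ratio for $\Omega$ | Range of $\rho$ over $\ell\ge0$ | Bounds on $K$ |
|---|---|---|---|---|
| 3 | 0.980 | 0.939 | 0.980 to 0.999 | 0.188 to 0.191 |
| 7 | 0.961 | 0.876 | 0.961 to 0.995 | 1.852 to 1.914 |
| 20 | 0.904 | 0.729 | 0.904 to 0.972 | 33.17 to 36.01 |

Our formulas differ from those printed in Hajargasht (2019) in three places.

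1. The predictive variances there contain $\nu-2$ and $\nu_q-2$ where ours contain $\nu-M-1$ and $\nu_q-M-1$. The printed versions hold only for $M=1$. The correction is forced by $E_f\Omega^{-1}=\bar S/(\nu-M-1)$, which also underlies that paper's variance of $\gamma$. The number of equations therefore does affect predictive accuracy, as Table 2 shows.
2. The text and Table 2 there use $1-(p+1)/\nu$ as the variance ratio for $\Omega_{ij}$. Table 1 of that paper gives $\nu/(\nu+p)$, as we do.
3. The term $\frac{Mp}{2}\ln 2e$ in the lower bound there should have a plus sign. The KL formula printed there is correct and equals (4.3).

## 5 Conclusion

Under the natural conjugate prior, the MFVB problem for a Gaussian multi-equation regression is solved by the identity (3.6), which writes the divergence as a constant plus two nonnegative terms. The minimizer and its divergence can be read off, and the other approximation errors follow from normal and Wishart formulas. The proof relies on conjugacy. Hajargasht (2019) examines the error under an independent normal-Wishart prior only numerically, and we make no claim about that case.

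## Appendix A: Derivation of (3.6) and (3.7)

Suppose that $A=E_q\Omega$ and $E_qQ(\Gamma)$ are finite. As a mean of positive definite matrices, $A$ is positive definite. By (3.4), both densities in (3.5) contain the factor $|\Omega|^{(\nu_q-M-1)/2}$, which cancels in their ratio:
$$L(\Gamma,\Omega):=\ln\frac{q_A(\Gamma,\Omega)}{f(\Gamma,\Omega)}=\text{const}+\tfrac12\operatorname{tr}\{\Omega[\bar S+Q(\Gamma)-\nu_qA^{-1}]\}-\tfrac12\operatorname{tr}[AQ(\Gamma)].$$
So $L$ is affine in $\Omega$. Because $\Gamma$ and $\Omega$ are independent under $q$, the function $L$ is $q$-integrable and $E_qL(\Gamma,\Omega)=E_qL(\Gamma,A)$. At $\Omega=A$ the normal factors in (3.5) are equal, so for every $\Gamma$,
$$L(\Gamma,A)=\ln\frac{w_{\nu_q}(A\mid A)}{w_\nu(A\mid\bar\Omega)}=h(\nu_q)-h(\nu)+\frac\nu2D(A,\bar\Omega).$$
Taking $r=q_A$ in (2.2) proves (3.6). The last two terms of (3.6) are nonnegative, and both vanish exactly when $A=\bar\Omega$ and $q=q_A$. The density $q_{\bar\Omega}$ has the required moments and satisfies both conditions.

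It remains to show that a finite divergence implies finite moments. Let $F=\operatorname{tr}(\Omega\bar S)+\operatorname{tr}[\Omega Q(\Gamma)]$, so that
$$f\propto|\Omega|^{(\nu_q-M-1)/2}e^{-F/2}.\tag{A.1}$$
The substitution $\Omega\mapsto2\Omega$ shows that $E_fe^{F/4}<\infty$. Apply Young's inequality $uv\le u\ln u-u+e^v$ with $u=q/f$ and $v=F/4$, and integrate against $f$:
$$\tfrac14E_qF\le KL(q\|f)-1+E_fe^{F/4}.$$
If $KL(q\|f)<\infty$, both nonnegative terms of $F$ therefore have finite mean. The first term shows that $A$ is finite. By independence, the second has mean $E_q\operatorname{tr}[AQ(\Gamma)]$, so $E_qQ(\Gamma)$ is finite. This proves the theorem. ∎

***Fixed points***: The following remark is not used elsewhere. Suppose $q$ has finite divergence and cannot be improved by changing one factor. Replacing either factor by that of $q_A$ leaves $A$ unchanged and removes that factor's contribution to $KL(q\|q_A)$. Hence $q=q_A$ by (3.6).

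Now replace the Wishart factor by $w_{\nu_q}(\cdot\mid B)$, where $B=(1-t)A+t\bar\Omega$. By (3.6), the divergence becomes $K+\frac p2D(B,A)+\frac\nu2D(B,\bar\Omega)$, the middle term being the divergence between the two normal factors. That term is $O(t^2)$, while $D(B,\bar\Omega)\le(1-t)D(A,\bar\Omega)$ by convexity. A small $t>0$ would give an improvement unless $A=\bar\Omega$. So $q=q^*$.

## Appendix B: Derivation of Table 1

***Marginals and moments***: The marginals are read from (3.5), except for the exact marginal of $\Gamma$, which follows by integrating (A.1) with (D.1). The law of $\Omega$ is $w_s(\cdot\mid\bar\Omega)$, with $s=\nu$ under $f$ and $s=\nu_q$ under $q^*$, so (D.2) gives its mean and variances. Given $\Omega$, the vector $\gamma$ has mean $\operatorname{vec}\bar\Gamma$ under both posteriors. Its conditional variance is $\Omega^{-1}\otimes\bar V$ under $f$ and $\bar\Omega^{-1}\otimes\bar V$ under $q^*$. Averaging with (D.2) gives the variances of $\gamma$. The lower bound follows from (2.1).

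***Predictive densities***: Write $y_{T+1}=(x_{T+1}\Gamma)'+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Omega^{-1})$ given the parameters. If $\Omega\sim w_s(\cdot\mid\bar\Omega)$, then by (D.1) the marginal density of $\varepsilon$ is proportional to
$$|s\bar\Omega^{-1}+\varepsilon\varepsilon'|^{-(s+1)/2}\propto(1+\varepsilon'\bar\Omega\varepsilon/s)^{-(s+1)/2}.$$
This is the law of $e_s$. By (D.2), its variance is $E\Omega^{-1}=s\bar\Omega^{-1}/(s-M-1)$.

Under $f$ we have $y_{T+1}\mid\Omega\sim\mathcal N(\mu,(1+\ell)\Omega^{-1})$. Under $q^*$, the vector $(x_{T+1}\Gamma)'\sim\mathcal N(\mu,\ell\bar\Omega^{-1})$ is independent of $\varepsilon$. These two statements give the last three rows of the table. The exact means of $y_{T+1}$ and $\Gamma$ always exist: $y_{T+1}-\mu$ and each row of $\Gamma-\bar\Gamma$ are distributed as multiples of $e_\nu$, which has $\nu-M+1>1$ degrees of freedom.

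***Modes***: Let $k=\nu_q-M-1$, which is positive. For each $\Omega$, both densities are largest only at $\Gamma=\bar\Gamma$. There each is proportional to
$$|\Omega|^{k/2}e^{-\operatorname{tr}(B\Omega)/2}\propto\exp\{-\tfrac k2D(\Omega,kB^{-1})\},$$
with $B=\bar S$ for $f$ and $B=\bar S_q$ for $q^*$. The unique maximum is at $\Omega=kB^{-1}$.

## Appendix C: Derivation of (4.4) and (4.5)

Put $u_j=s+1-j$. Differentiating $h$ and using (D.3) gives
$$K=\int_\nu^{\nu+p}h'(s)\,ds=\frac12\sum_{j=1}^M\int_\nu^{\nu+p}g_j(s)\,ds,\qquad g_j(s)=\ln\frac{s}{u_j}+\frac1{u_j}+\eta\Big(\frac{u_j}{2}\Big).\tag{C.1}$$
Each $g_j$ is positive, is strictly decreasing in $s$, and does not depend on $M$ or $p$. This proves the three monotonicity statements.

Next, $(j-1)/s\le\ln(s/u_j)\le(j-1)/u_j$ and $0<\eta(u_j/2)<1/(3u_j^2)$. For $s>M$ it follows that
$$\frac js<g_j(s)<\frac{j}{u_j}+\frac{1}{3u_j^2}<\frac{j}{u_j-1}\le\frac{j}{s-M}.$$
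Substituting in (C.1) gives (4.4).

Finally, the first two terms of $g_j$ are the derivative of $s\ln s-(s-j)\ln(s+1-j)$, so their contribution to (C.1) is the Stirling expression in (4.5). The contribution of $\eta$ is positive and less than $\frac M6\int_\nu^{\nu+p}(s+1-M)^{-2}ds$, which is the right side of (4.5).

## Appendix D: Distributions and Standard Results

***Distributions***: We write $\Gamma\sim\mathcal{MN}(\Gamma_0,\Sigma,V)$ when $\operatorname{vec}\Gamma\sim\mathcal N(\operatorname{vec}\Gamma_0,\Sigma\otimes V)$. For positive definite $B$ and $s>M-1$, the Wishart density $\mathcal W(B^{-1},s)$ is the normalized integrand in
$$\int_{\Omega>0}|\Omega|^{(s-M-1)/2}e^{-\operatorname{tr}(B\Omega)/2}\,d\Omega=2^{Ms/2}\,\Gamma_M(s/2)\,|B|^{-s/2}.\tag{D.1}$$
Here $\Gamma_M(a)=\pi^{M(M-1)/4}\prod_{j=1}^M\Gamma_1(a-\frac{j-1}{2})$, and $\Gamma_1$ is the ordinary gamma function. If $\Omega\sim\mathcal W(A/s,s)$, then
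$$E\Omega=A,\qquad \operatorname{Var}(\Omega_{ij})=\frac{A_{ij}^2+A_{ii}A_{jj}}{s},\qquad E\Omega^{-1}=\frac{sA^{-1}}{s-M-1},\tag{D.2}$$
the last for $s>M+1$. See Muirhead (1982, Chapters 2 and 3).

***Binet's formula***: For $x>0$, the function $\psi=(\ln\Gamma_1)'$ satisfies (Abramowitz and Stegun, 1964, 6.3.21)
$$\psi(x)=\ln x-\frac1{2x}-\eta(x),\qquad \eta(x)=2\int_0^\infty\frac{t\,dt}{(t^2+x^2)(e^{2\pi t}-1)}.\tag{D.3}$$
The function $\eta$ is positive and decreasing. Since $\int_0^\infty t\,(e^{2\pi t}-1)^{-1}dt=1/24$, it satisfies $\eta(x)<1/(12x^2)$.
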